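\documentclass[12pt,reqno]{amsart}
\usepackage{mathrsfs,amsmath,amssymb}
\usepackage{fullpage}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\Res}{Res}

\title{A two-by-two matrix proof of the binomial-type expansion for the free Jacobi process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Demni and Hamdi expanded the moments of the free Jacobi process associated with a single projection of trace $1/k$, $k \geq 2$, in terms of the moments of a product of two centred projections. We give a short proof of their expansion: one lemma, checked on words, reduces it to $2 \times 2$ matrices, where it is the binomial theorem. The proof is valid when the free unitary Brownian motion is replaced by any unitary operator in a tracial non commutative probability space. It also produces a closed formula for the stationary moments, from which we recover the two expressions given by these authors without using the stationary density.
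\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and Motivation}

\subsection{The free Jacobi process}
Let $(\mathscr{A},\tau)$ be a tracial non commutative $\star$-probability space with unit ${\bf 1}$. Fix an integer $k \geq 2$, a self-adjoint projection $P \in \mathscr{A}$ with $\tau(P) = 1/k$, and a free unitary Brownian motion $(U_t)_{t \geq 0}$ (\cite{Bia}) which is $\star$-free from $P$. The free Jacobi process associated with $P$ (\cite{Dem}) and its moments in the compressed space $(P\mathscr{A}P, k\tau)$ are
\begin{equation*}
J_t := PU_tPU_t^{\star}P, \qquad m_n(t) := k\tau(J_t^n), \quad n \geq 1, \qquad m_0(t) := 1.
\end{equation*}
We use the same notation for $t = \infty$, where $U_{\infty}$ is a Haar unitary operator which is $\star$-free from $P$. These moments are of interest in quantum information theory. Indeed, Demni and Hamdi showed in \cite{DH} that, up to normalisation, they describe the large size limit of a random density matrix built from $k$ independent unitary Brownian motions.

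\subsection{Binomial-type expansions}
Set $T_k := kP - {\bf 1}$. The main result of \cite{DH} (Theorem 2 there) is the expansion
\begin{equation}\label{DHformula}
m_n(t) = m_n(\infty) + \frac{k}{k^{2n}}\sum_{j=1}^n (k-1)^{n-j}\binom{2n}{n-j}\tau[(T_kU_tT_kU_t^{\star})^j], \quad n \geq 1,
\end{equation}
together with two explicit expressions of $m_n(\infty)$. The case $k=2$ goes back to \cite{DHH}. There $T_2$ is an involution, and related formulas for pairs of involutions may be found in \cite{Ham} and \cite{DH2}.

For $k \geq 3$, the operator $T_k$ is no longer an involution, and the proof in \cite{DH} takes four lemmas. A power of $({\bf 1}+T_k)({\bf 1}+U_tT_kU_t^{\star})$ is expanded in reduced words, and recurrence relations are derived for the coefficients. Their boundary values are then found by an induction which relies on an integral against the stationary density. This is the only proof of \eqref{DHformula} for general $k$ that we know of, and its authors ask for a combinatorial explanation of the binomial coefficients. Closely related is the later work of Kunisky \cite{Kun} on projection matrices of arbitrary ranks. He obtains a recursion for the difference between the moments of their product and those of a free pair, and analyses it by means of Riordan arrays when one of the normalised ranks is $1/2$.

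\subsection{Main result}
We prove \eqref{DHformula} with no recurrence relation and no knowledge of the stationary distribution. The point is that a trace identity for two projections with equal traces only needs to be computed for the zero pair and for rank-one $2 \times 2$ idempotents. In the latter case, the product of $kP-{\bf 1}$ and $kQ-{\bf 1}$ has two eigenvalues $(k-1)\xi^{\pm 1}$, while
\begin{equation}\label{Key}
k^2\tr(PQ) = (k-1)\frac{(1+\xi)^2}{\xi}.
\end{equation}
Raising \eqref{Key} to the $n$-th power gives the coefficients in \eqref{DHformula}. Their occurrence is thus explained algebraically, rather than by a bijection.

The ingredients are classical. Reducing two projections to $2 \times 2$ matrices is the idea of Halmos' theorem \cite{Hal} (see also \cite{RS}). It was applied to polynomials in two free projections by Aubrun \cite{Aub}, and it is discussed for projections in general position in \cite{DH2}. We only need an elementary version for traces, which we prove in full. The substitution \eqref{Key} is familiar from the Ihara--Bass formula for regular graphs (\cite{Bas}). Our contribution is the observation that these ideas suffice to prove \eqref{DHformula} in a few lines.

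The paper is organised as follows. Section \ref{Sec2} contains the whole proof of the expansion, with a closed formula for its constant term. We then rewrite this term using Catalan numbers, which is the first expression in \cite{DH}. Section \ref{Sec3} treats projections with arbitrary traces in $(0,1)$. The second expression in \cite{DH} is recovered in the appendix.

\section{Proof of the binomial-type expansion}\label{Sec2}

\subsection{Statement and reduction to $2 \times 2$ matrices}
From now on, we write
\begin{equation*}
q := k-1, \qquad B_n := \sum_{i=0}^{n-1}\binom{2n}{i}q^i, \quad n \geq 0,
\end{equation*}
so that $B_0 = 0$. We shall prove the following theorem, whose case $U = U_t$ is \eqref{DHformula}.

\begin{teo}\label{Th}
Let $k \geq 2$, let $P \in \mathscr{A}$ be a self-adjoint projection with $\tau(P) = 1/k$, and let $U \in \mathscr{A}$ be any unitary operator. Then for any $n \geq 1$,
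\begin{equation}\label{Main}
k\tau[(PUPU^{\star}P)^n] = m_n(\infty) + \frac{k}{k^{2n}}\sum_{j=1}^n q^{n-j}\binom{2n}{n-j}\tau[(T_kUT_kU^{\star})^j],
\end{equation}
and
\begin{equation}\label{Const}
m_n(\infty) = \frac{1}{k^{2n}}\left\{q^n\binom{2n}{n} - (k-2)B_n\right\}.
\end{equation}
\end{teo}

The proof needs one lemma. Let $\tr$ be the usual (non normalised) matrix trace, and consider the rank-one idempotents
\begin{equation*}
E := \begin{pmatrix} 1 & 0 \\ 0 & 0 \end{pmatrix}, \qquad
E_{\lambda} := \begin{pmatrix} \lambda & \lambda \\ 1-\lambda & 1-\lambda \end{pmatrix}, \quad \lambda \in \mathbb{C}.
\end{equation*}
Since $EE_{\lambda}$ is triangular with diagonal $(\lambda,0)$, we have $\tr[(EE_{\lambda})^m] = \lambda^m$ for $m \geq 1$.

\begin{lem}\label{Lem}
Let $P,Q \in \mathscr{A}$ be idempotents with $\tau(P) = \tau(Q)$. Let $F$ be a polynomial in two non commuting indeterminates $X,Y$, and define the polynomial $f(\lambda) := \tr[F(E,E_{\lambda})]$. Then
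\begin{equation}\label{Reduction}
\tau[F(P,Q)] = F(0,0)\,\tau({\bf 1}-2P) + \tau[Pf(PQ)].
\end{equation}
\end{lem}

\begin{proof}
Both sides are linear in $F$, so we may assume that $F$ is a word.
\begin{itemize}
\item If $F$ is the empty word, then $F(0,0) = 1$, $f = 2$, and both sides equal $\tau({\bf 1})$.
\item If $F$ is a positive power of one letter, then $F(0,0) = 0$, $f = 1$, and both sides equal $\tau(P) = \tau(Q)$.
\item Otherwise, a cyclic permutation of $F$ has the form $X^{r_1}Y^{s_1}\cdots X^{r_m}Y^{s_m}$, with $m \geq 1$ and positive exponents. Then $F(0,0) = 0$, $f(\lambda) = \lambda^m$, and both sides equal $\tau[(PQ)^m]$. \qedhere
\end{itemize}
\end{proof}

\subsection{The binomial theorem}

\begin{proof}[Proof of Theorem \ref{Th}]
We apply Lemma \ref{Lem} to $Q := UPU^{\star}$ and to
\begin{equation*}
F(X,Y) := k^{2n}(XY)^n - \sum_{j=1}^n q^{n-j}\binom{2n}{n-j}[(kX-1)(kY-1)]^j,
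\end{equation*}
for which $F(0,0) = -B_n$. To compute $f$, set $M := (kE-I)(kE_{\lambda}-I)$. Each factor has eigenvalues $q$ and $-1$, so $\det M = q^2$ and the eigenvalues of $M$ are $q\xi$ and $q/\xi$ for some $\xi \neq 0$. Expanding the product gives $\tr M = k^2\lambda - 2q$, that is, $k^2\lambda = q(1+\xi)^2/\xi$. By the binomial theorem,
\begin{equation*}
k^{2n}\lambda^n = q^n\binom{2n}{n} + q^n\sum_{j=1}^n\binom{2n}{n-j}(\xi^j+\xi^{-j}) = q^n\binom{2n}{n} + \sum_{j=1}^n q^{n-j}\binom{2n}{n-j}\tr(M^j).
\end{equation*}
In other words, $f$ is the constant $q^n\binom{2n}{n}$. As $\tau(P) = 1/k$, formula \eqref{Reduction} reads
\begin{equation*}
k\tau[F(P,Q)] = q^n\binom{2n}{n} - (k-2)B_n.
\end{equation*}
Divide by $k^{2n}$, and note that $\tau[(PQ)^n] = \tau[(PQP)^n]$ and $kQ - {\bf 1} = UT_kU^{\star}$. We obtain \eqref{Main} with the right-hand side of \eqref{Const} in place of $m_n(\infty)$.

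Finally, take $U = U_{\infty}$. The operators $T_k, U_{\infty}, U_{\infty}^{\star}$ are centred, so the definition of freeness gives $\tau[(T_kU_{\infty}T_kU_{\infty}^{\star})^j] = 0$ for all $j \geq 1$. Hence the constant is $m_n(\infty)$.
\end{proof}

\begin{rem}
For $k=2$, formula \eqref{Const} gives the moments $4^{-n}\binom{2n}{n}$ of the arcsine distribution, and \eqref{Main} with $U = U_t$ is the expansion of \cite{DHH}. For $n=1$ and $n=2$, it gives $m_1(\infty) = 1/k$ and $m_2(\infty) = (2k-1)/k^3$.
\end{rem}

\subsection{The constant term and Catalan numbers}
The expansion is now proved, and it only remains to compare \eqref{Const} with the expressions of \cite{DH}. Here is the first one, where $C_n := \binom{2n}{n}/(n+1)$ is the $n$-th Catalan number.

\begin{cor}\label{Cat}
For any $k \geq 2$ and any $n \geq 1$,
\begin{equation*}
m_n(\infty) = 1 - \sum_{j=0}^{n-1}\frac{(k-1)^{j+1}}{k^{2j+1}}C_j.
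\end{equation*}
\end{cor}

\begin{proof}
Formula \eqref{Const} also holds for $n=0$. For $n \geq 0$, Pascal's rule applied twice gives
\begin{equation*}
B_{n+1} = (1+q)^2B_n + q^n\binom{2n}{n} - q^{n+1}\binom{2n}{n-1} = k^2B_n + q^nC_n(n+1-nq).
\end{equation*}
Since $\binom{2n+2}{n+1} = (4n+2)C_n$, it follows from \eqref{Const} that
\begin{align*}
k^{2n+2}[m_n(\infty) - m_{n+1}(\infty)] &= q^nC_n\left[(n+1)(q+1)^2 - (4n+2)q + (q-1)(n+1-nq)\right] \\
&= kq^{n+1}C_n.
\end{align*}
Dividing by $k^{2n+2}$ and summing these differences proves the corollary.
\end{proof}

\section{Concluding remarks}\label{Sec3}

The same argument applies to self-adjoint projections $P,Q$ with arbitrary traces $\alpha,\beta \in (0,1)$. In Lemma \ref{Lem}, the equality of the traces was only used for the powers of $Y$. Without it, the same check on words shows that \eqref{Reduction} holds with the additional term $[F(0,1)-F(0,0)]\,\tau(Q-P)$ on its right-hand side. Set
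\begin{equation*}
\sigma := \alpha+\beta-2\alpha\beta, \qquad \delta := \alpha\beta(1-\alpha)(1-\beta), \qquad \left(x+\sigma+\frac{\delta}{x}\right)^n =: \sum_{j=-n}^n c_{n,j}x^j.
\end{equation*}
The invariance under $x \mapsto \delta/x$ shows that $c_{n,-j} = \delta^jc_{n,j}$. The matrix $(E-\alpha I)(E_{\lambda}-\beta I)$ has determinant $\delta$ and trace $\lambda-\sigma$, so its eigenvalues are $x$ and $\delta/x$ with $\lambda = x+\sigma+\delta/x$. Consequently, for
\begin{equation*}
F(X,Y) = (XY)^n - \sum_{j=1}^n c_{n,j}[(X-\alpha)(Y-\beta)]^j,
\end{equation*}
the polynomial $f$ is the constant $c_{n,0}$, and $\tau[F(P,Q)]$ depends only on $(n,\alpha,\beta)$. Evaluating it at a free pair of projections $(P',Q')$ with traces $(\alpha,\beta)$, we get
\begin{equation*}
\tau[(PQ)^n] = \tau[(P'Q')^n] + \sum_{j=1}^n c_{n,j}\,\tau\big[\big((P-\alpha{\bf 1})(Q-\beta{\bf 1})\big)^j\big], \quad n \geq 1.
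\end{equation*}
This is a closed form for the kind of difference studied recursively in \cite{Kun}. When $\alpha = \beta$, one has $\sigma = 2\sqrt{\delta}$, so that $x+\sigma+\delta/x = (x+\sqrt{\delta})^2/x$. This perfect square is the reason why each coefficient in \eqref{DHformula} involves a single binomial coefficient.

\appendix
\section{The second expression of the stationary moments}

The appendix of \cite{DH} expresses $m_n(\infty)$ through the polynomials $\mathscr{P}_n$ defined by
\begin{equation*}
\frac{d^n}{dz^n}\left[\frac{z^n}{1+\sqrt{z}}\right] = \frac{\mathscr{P}_n(\sqrt{z})}{2^n(1+\sqrt{z})^{n+1}}, \quad z > 0,
\end{equation*}
using transformations of the Gauss hypergeometric function. We compute these polynomials and deduce that expression from \eqref{Const}. Nothing above depends on this appendix.

\begin{pro}
For any $n \geq 1$,
\begin{equation}\label{Poly}
\mathscr{P}_n(x) = \frac{n!}{2^n}\sum_{i=0}^n\binom{2n+1}{i}(1+x)^i(1-x)^{n-i}.
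\end{equation}
Moreover, for any $k \geq 2$,
\begin{equation}\label{Second}
m_n(\infty) = \frac{2(k-1)^{n+1}}{k^{2n+1}}\left\{\binom{2n}{n} - \frac{(k-2)k^n}{2\,(n!)\,(k-1)^{n+1}}\mathscr{P}_n\left(\frac{k-2}{k}\right)\right\}.
\end{equation}
\end{pro}

\begin{proof}
Fix $x > 0$. The local change of variable $\sqrt{z} = x(1+v)/(1-v)$ sends $v=0$ to $z = x^2$, and
\begin{equation*}
z-x^2 = \frac{4x^2v}{(1-v)^2}, \qquad dz = \frac{4x^2(1+v)}{(1-v)^3}\,dv, \qquad 1+\sqrt{z} = \frac{1+x-(1-x)v}{1-v}.
\end{equation*}
Cauchy's formula then gives
\begin{equation*}
\frac{\mathscr{P}_n(x)}{n!\,2^n(1+x)^{n+1}} = \Res_{z=x^2}\frac{z^n\,dz}{(1+\sqrt{z})(z-x^2)^{n+1}} = \frac{1}{4^n}\Res_{v=0}\frac{(1+v)^{2n+1}\,dv}{v^{n+1}[1+x-(1-x)v]}.
\end{equation*}
Expanding $[1+x-(1-x)v]^{-1}$ as a geometric series in $v$ yields \eqref{Poly} for $x > 0$, hence as an identity between polynomials.

At $x = (k-2)/k$ we have $1+x = 2q/k$ and $1-x = 2/k$. By \eqref{Poly} and Pascal's rule,
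\begin{equation*}
\frac{k^n}{n!}\mathscr{P}_n\left(\frac{k-2}{k}\right) = \sum_{i=0}^n\binom{2n+1}{i}q^i = q^n\binom{2n}{n} + kB_n.
\end{equation*}
The right-hand side of \eqref{Second} is therefore
\begin{equation*}
\frac{1}{k^{2n+1}}\left\{[2q-(k-2)]\,q^n\binom{2n}{n} - k(k-2)B_n\right\},
\end{equation*}
which equals \eqref{Const} because $2q-(k-2) = k$.
\end{proof}

\end{document}
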